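# The Worst-Case Cost of Corner-Point Packing in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The corner-point enumeration of Martello, Pisinger and Vigo for three-dimensional bin packing generates only the so-called robot packings. This paper asks how many bins that restriction can cost. It is proved that, in three dimensions, the asymptotic worst-case ratio between the best robot solution and the optimum is at least $\frac54$. The same factor is obtained for container loading and for the filling of a single bin. Lower bounds of a new kind are then introduced: they are valid for robot packings, can exceed the unrestricted optimum, and multiply under products of bins. They show that in $d\ge 3$ dimensions the ratio is at least $(79/77)^{\lfloor d/3\rfloor}$, even if the robot receives bins that are 2% longer in every direction. Together with a known upper bound, this gives growth $2^{\Theta(d)}$. The exact constants remain open.

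## 1 Introduction

An instance of the *$d$-Dimensional Bin Packing Problem* consists of a finite set of rectangular *items* and an unlimited supply of identical rectangular *bins*. The items must be placed in as few bins as possible, without overlap and without rotation. We regard a placed item as an open box $B=\prod_{k=1}^d(a_k,b_k)$. For two boxes we write

$$B\lhd B'\quad\text{iff}\quad b_k\le a'_k\ \text{ for at least one coordinate }k .$$

The packing of a bin is a *robot packing* if its boxes can be numbered so that

$$B_i\lhd B_j\quad\text{whenever } i<j. \tag{1}$$

In three dimensions, each new item then lies to the right of, above, or in front of each earlier one. Since a packing can be reflected, the corner from which loading starts is immaterial.

The branch-and-bound algorithm of Martello, Pisinger and Vigo [12] fills a bin by placing successive items at *corner points*, and so produces packings that satisfy (1). Property 2 of [12] asserts that this entails no loss. Den Boef, Korst, Martello, Pisinger and Vigo [6] later observed that the required numbering need not exist, so the algorithm is exact only for the robot variant. An algorithm for both variants, with a computational comparison, appears in [13].

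The worst-case cost of the restriction is not settled by one packing that violates (1). The items can be rearranged, and when there are many bins they can also be redistributed among them. What is known about neighboring classes of packings is the following.

- *Guillotine packings* are robot packings. Caprara [5] proved that, for fixed $d$, the guillotine packings built in $d$ stages achieve asymptotic ratio $T_\infty^{d-1}$, where $T_\infty=1.691\ldots$ is the harmonic constant.
- *Two-dimensional packings* are always robot packings (Guibas and Yao [9]). Hence the planar examples in which guillotine cuts cost a factor $\frac43$ (see, e.g., Khan and Sharma [11]) give no gap for robot packings.
- *Sequence triples*, as used in the heuristic of Egeblad and Pisinger [7], represent a subclass of the robot packings. Our lower bounds apply to them too.

We know of no earlier proof that robot packings are asymptotically suboptimal in any dimension. After two elementary facts in Section 2, we prove in Section 3 that they can need 25% more bins than the optimum in three dimensions. Section 4 introduces lower bounds that use the ordering (1) through linear algebra. In Section 5 these bounds show that the loss grows exponentially with the dimension.

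We denote by $Z(I)$ the optimal number of bins for an instance $I$, and by $Z^R(I)$ the optimal number when every bin must hold a robot packing. The *asymptotic worst-case ratio* in dimension $d$ is

$$\rho_d=\lim_{M\to\infty}\ \sup\left\{\frac{Z^R(I)}{Z(I)}:\ Z(I)\ge M\right\}.$$

All our instances have rational data, and can be scaled to integers.

## 2 Robot packings

For distinct boxes of a packing, write $B\prec B'$ if $a_k<b'_k$ for every $k$. This says that the lower corner of $B$ is strictly below the upper corner of $B'$ in all coordinates.

**Property 1** *In a robot packing the relation $\prec$ has no cycle.*

**Proof** The relation $B\prec B'$ is the negation of $B'\lhd B$. It therefore forces $B$ to come before $B'$ in any numbering that satisfies (1). □

**Property 2** *For every $d$, $\rho_d\le T_\infty^{d-1}$.*

**Proof** In a guillotine packing, number the items on the lower side of the first cut before the others, and proceed recursively on both sides. This gives (1). The bound then follows from the result of Caprara quoted above. □

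## 3 The three-dimensional case

In this section the bin is the unit cube, and *depth* is measured along the $z$ axis. Fix rational numbers $t_0,t_1$ with $0.27\le t_0<t_1\le 0.28$, and let $s=1-2t_1$, so that $0.44\le s<0.46$. The $x$-$y$ faces of our items are of three kinds:

- *squares*, of size $s\times s$;
- *horizontal logs*, of size $(1-t)\times t$;
- *vertical logs*, of size $t\times(1-t)$.

Here $t\in[t_0,t_1]$ is the *thickness* of the log. The *pinwheel* of thickness $t$ is the arrangement

$$\begin{aligned}
N&=(0,1-t)\times(1-t,1), & E&=(1-t,1)\times(t,1),\\
W&=(0,t)\times(0,1-t), & S&=(t,1)\times(0,t),
\end{aligned}\tag{2}$$

or its mirror image under the interchange of $x$ and $y$. In both cases $N,E,S,W$ name the top, right, bottom and left log. The central hole has side $1-2t\ge s$.

Pinwheels of pairwise different proportions were used by Bansal and Khan [1] to limit the power of rounding in two dimensions. We stack such pinwheels around a long item.

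**Proposition 1** *At most five squares and logs can be packed into the unit square. Any five that are so packed form a pinwheel, with one square in its hole.*

**Proof** Consider a packing of $p$ squares, $h$ horizontal logs and $v$ vertical logs, with $p+h+v=5$. Since $s>\frac13$, every square contains one of the four points $(\frac i3,\frac j3)$, $i,j\in\{1,2\}$. Thus $p\le4$, and by symmetry we may assume $h\ge1$.

The $x$-projection of a horizontal log meets that of every square and of every other horizontal log. Its $y$-projection is therefore disjoint from theirs. This has three consequences:

- $h\le3$, because $4t_0>1$;
- $h\le2$ if $p\ge1$, because $s+3t_0>1$;
- any two squares have intersecting $y$-projections, because $2s+t_0>1$. Their $x$-projections are then disjoint, so $p\le2$.

Hence $p+h\le4$ and $v\ge1$, so the symmetric statements hold for the vertical logs. Two squares would now have intersecting projections on both axes, so $p\le1$. It follows that $h\ge2$ and $v\ge2$.

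Every vertical log spans the band $0.28<y<0.72$. No horizontal log can meet this band, since it would share a horizontal line with two vertical logs, and $0.72+2\cdot0.27>1$. At most one horizontal log fits on each side of the band. So there are exactly two, $S$ below the band and $N$ above it. In the same way there are exactly two vertical logs, $W$ in the region $x\le0.28$ and $E$ in the region $x\ge0.72$. In particular $p=1$.

Consider the four points with coordinates in $\{\frac14,\frac34\}$. Each log contains at least one of the two points on its own side of the unit square. As the four logs are disjoint, each contains exactly one. Up to interchanging $x$ and $y$, we thus have

$$(\tfrac14,\tfrac34)\in N,\qquad(\tfrac34,\tfrac34)\in E,\qquad(\tfrac34,\tfrac14)\in S,\qquad(\tfrac14,\tfrac14)\in W .$$

Let $t_N,t_E,t_S,t_W$ be the thicknesses. The line $y=\frac34$ crosses $N$ and $E$, so $(1-t_N)+t_E\le1$. Together with the lines $x=\frac34$, $y=\frac14$ and $x=\frac14$, this gives

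$$t_N\ge t_E\ge t_S\ge t_W\ge t_N .$$

All four inequalities are tight, so each of the four lines is exactly filled by its two logs. This determines the positions (2), and the square must lie in the hole.

Finally, any six rectangles would include five among which there are either two squares or none. We have just excluded both cases. □

The *section* of a three-dimensional packing at depth $z$ consists of the items whose open $z$-interval contains $z$. Their $x$-$y$ faces are packed into the unit square. Call a section *full* if it consists of a square and a pinwheel.

**Proposition 2** *In a robot packing, all full sections whose square belongs to the same item have the same thickness.*

**Proof** Suppose that item $P$ supplies the square of two full sections, at depths $z<z'$ and with thicknesses $t\ne t'$. Denote the other items of the two sections by $N,E,S,W$ and $N',E',S',W'$. Interchanging $x$ and $y$ preserves $\prec$, so we may assume that the first pinwheel is (2).

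The face of $P$ lies in both holes, and its $z$-interval contains both $z$ and $z'$. Hence

$$W'\prec P,\qquad S'\prec P,\qquad P\prec N,\qquad P\prec E .$$

By Property 1 it suffices to show that $N\prec W'$ or $E\prec S'$. The inequality in the third coordinate holds in both cases, because $z<z'$. In the first two coordinates, the lower corners of $N$ and $E$ are $(0,1-t)$ and $(1-t,t)$.

If the second pinwheel is the mirror image of (2), then $W'$ has upper corner $(t',1)$, and $N\prec W'$.

Otherwise $W'$ and $S'$ have upper corners $(t',1-t')$ and $(1,t')$. Then $N\prec W'$ if $t'<t$, and $E\prec S'$ if $t'>t$. □

**Theorem 1** *For all positive integers $k$ and $m$ there is a three-dimensional instance $I$ with*

$$Z(I)=k\qquad\text{and}\qquad Z^R(I)\ge\Big(\frac54-\frac1{4m}\Big)k .$$

*Hence $\rho_3\ge\frac54$.*

**Proof** The instance contains $k$ *poles* of size $s\times s\times1$. Choose $km$ distinct rational thicknesses in $[t_0,t_1]$. For each of them, add two horizontal and two vertical logs of depth $1/m$.

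A centered pole, with $m$ pinwheels stacked around it, fits into a bin. So $Z(I)\le k$. The depths of all the items add up to $5k$, and no section has more than five items, so $Z(I)=k$.

Now take any robot solution. By Proposition 2, all full sections through a given pole have the same thickness. Only four logs have that thickness, so these sections all cross the same logs. Their depths thus form a set of measure at most $1/m$.

By Proposition 1, every other section has at most four items. Integrating the number of items in a section over the depth of all the bins, we obtain

$$5k\le4Z^R(I)+\frac km. \tag{3}$$

This is the required inequality. □

Two further problems are considered in [12]. In *container loading* all the items go into one bin that is unbounded in one direction, and the length used is minimized. In *single bin filling* the volume packed into one bin is maximized.

**Corollary 1** *Let $\varepsilon>0$.*

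*(i) For every positive integer $k$, there is a container loading instance with item depths at most 1 and optimal length $k$, for which every robot packing has length at least $(\frac54-\varepsilon)k$.*

*(ii) There is a set of items that fills a bin completely, while no robot packing of any subset fills more than a fraction $\frac45+\varepsilon$ of it.*

**Proof** For (i), let the unbounded direction be $z$. The derivation of (3) applies with $Z^R(I)$ replaced by the length used.

For (ii), take $k=1$. Choose $t_0$ and $t_1$ close to $t^*=(1-1/\sqrt5)/2=0.2763\ldots$, for which $(1-2t^*)^2=t^*(1-t^*)=\frac15$. For any prescribed $\delta>0$ we can thus make every face have area at most $\frac15+\delta$, and leave an empty volume of at most $\delta$ in the optimal packing. Fill this volume with extra items, using at most four for each pinwheel.

In a robot packing, the pole and the logs that are used have total depth at most $4+1/m$. The packed volume is therefore at most $(4+1/m)(\frac15+\delta)+\delta$. It remains to take $m$ large and $\delta$ small. □

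## 4 New lower bounds

To amplify a gap, it is natural to take Cartesian products of items. However, a packing of such products need not be a product of packings, so we need lower bounds that multiply. The conservative scales of Fekete and Schepers [8] do so, but they are valid for all packings and cannot separate $Z^R$ from $Z$. We replace their numerical weights by dimensions of vector spaces.

Let $r$ be a function from the open boxes of a bin to the nonnegative integers. We call $r$ a *linear scale of order $n$* if there are a real vector space $F$ of dimension $n$ and, for every box $B$, linear maps

$$u_B:\mathbb R^{r(B)}\to F,\qquad v_B:F\to\mathbb R^{r(B)}$$

such that

$$v_Bu_B=\mathrm{id},\qquad\text{and}\qquad v_{B'}u_B=0\ \text{ whenever }B\lhd B'. \tag{4}$$

The rank argument below comes from zero-error information theory. It is that of Haemers [10], in the block form studied by Bukh and Cox [3]. Its use for directed cycles goes back to Calderbank, Frankl, Graham, Li and Shepp [4] and Blokhuis [2]. The additional difficulty here is that an item is free to take any position in the bin.

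Say that an item *has weight $\omega$* for $r$ if, wherever it is placed in the bin, it contains a box $B$ with $r(B)\ge\omega$.

**Theorem 2** *If each item $j$ of an instance $I$ has weight $\omega_j$ for a linear scale of order $n$, then*

$$Z^R(I)\ge\Big\lceil\frac1n\sum_j\omega_j\Big\rceil .$$

**Proof** Consider a robot packing of one bin. Inside each of its items choose a box $B_j$ with $r(B_j)\ge\omega_j$. These smaller boxes still satisfy (1).

The maps $u_{B_i}$ and $v_{B_j}$ define a composition

$$\bigoplus_i\mathbb R^{r(B_i)}\longrightarrow F\longrightarrow\bigoplus_j\mathbb R^{r(B_j)} ,$$

whose block in position $(j,i)$ is $v_{B_j}u_{B_i}$. By (1) and (4), this block is zero for $i<j$ and is the identity for $i=j$. The composition is thus invertible. Since it factors through $F$, we get $\sum_j r(B_j)\le n$. Each bin therefore holds a total weight of at most $n$. □

**Proposition 3** *Let $r$ and $r'$ be linear scales of orders $n$ and $n'$.*

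*(i) If they are defined on the same bin, $r+r'$ is a linear scale of order $n+n'$.*

*(ii) The function $B\times B'\mapsto r(B)r'(B')$ is a linear scale of order $nn'$ on the product of the two bins. The product of two items of weights $\omega$ and $\omega'$ has weight $\omega\omega'$ for it.*

**Proof** For (i), take direct sums of the spaces and of the maps.

For (ii), take tensor products. If $B\times B'\lhd C\times C'$, then $B\lhd C$ or $B'\lhd C'$, so $(v_Cu_B)\otimes(v'_{C'}u'_{B'})=0$. Every placement of a product item is the product of two placements, and it contains the product of the corresponding two boxes. □

The simplest example is a *point scale*: $r(B)=1$ if $B$ contains a given point, and $r(B)=0$ otherwise. It has order 1. Sums of point scales give bounds of the usual volume type, valid for all packings. The next example does not.

Choose two values, a low one and a high one, on each of the three axes. Suppose that each projection of a box contains at least one of its two values. The *pattern* of the box is then the word $\sigma\in\{0,1,*\}^3$ in which $\sigma_k$ is $0$, $1$ or $*$ according as the $k$th projection contains only the low value, only the high value, or both. Define the *trap*

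$$\tau(B)=\begin{cases}
2&\text{if the pattern has three stars,}\\
1&\text{if it has exactly two stars, or is a permutation of }(*,0,1),\\
0&\text{otherwise, or if $B$ has no pattern.}
\end{cases}\tag{5}$$

**Proposition 4** *Every trap is a linear scale of order 2.*

**Proof** Let $F=\{\xi\in\mathbb R^3:\xi_1+\xi_2+\xi_3=0\}$. For a pattern $\sigma$, let

$$F_\sigma=\{\xi\in F:\ \xi_k=0\text{ whenever }\sigma_k=0\}.$$

Consider a box $B$ with $\tau(B)>0$. Its pattern $\sigma$ contains at most one 1.

If it contains none, then $\dim F_\sigma=\tau(B)$. Let $u_B$ be an isomorphism onto $F_\sigma$, and let $v_B$ be any left inverse of it.

If $\sigma_k=1$, then $\tau(B)=1$ and some other position $l$ carries a star. Let $u_B(1)=e_k-e_l\in F_\sigma$, and let $v_B(\xi)=\xi_k$.

In both cases $v_Bu_B=\mathrm{id}$. Now let $B\lhd B'$ through coordinate $k$, with $\tau(B),\tau(B')>0$. The patterns of $B$ and $B'$ must have 0 and 1, respectively, in position $k$. So $\xi_k$ vanishes on the image of $u_B$, while $v_{B'}(\xi)=\xi_k$. This proves (4). □

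Three boxes with patterns $(*,1,0)$, $(0,*,1)$ and $(1,0,*)$ can be pairwise disjoint, and their values add up to 3. A trap thus detects a cycle, but only at one location and in one orientation. In the next section we combine traps and points so that no rearrangement of the items escapes them.

## 5 Higher dimensions

### 5.1 An instance with nine items

Consider a bin of size $23\times23\times5$ and the following items:

- one *pole*, $9\times9\times5$;
- four *thick logs*: two of size $16\times7\times3$ and two of size $7\times16\times3$;
- four *thin logs*: two of size $17\times6\times2$ and two of size $6\times17\times2$.

They fit into the bin. Center the pole, place the thick logs around it as a pinwheel in $0<z<3$, and place the thin logs as a pinwheel in $3<z<5$.

**Proposition 5** *There is a linear scale of order 77 for which the pole has weight 11, each thick log has weight 14, and each thin log has weight 3. This remains true if all the sides of the bin are multiplied by any $\lambda\in[1,1.02]$.*

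The total weight of the nine items is thus $11+4\cdot14+4\cdot3=79$.

**Proof** We reduce the placements to finitely many cases, define the scale, and evaluate it.

**1. Levels.** On each of the $x$ and $y$ axes mark the seven *levels*

$$(p_1,\dots,p_7)=(5.75,\ 6.5,\ 8.75,\ 11.5,\ 14.25,\ 16.5,\ 17.25).$$

On the $z$ axis mark the three levels $\frac53,\frac52,\frac{10}3$. For an enlarged bin, multiply all levels by $\lambda$. We refer to levels by their indices. We claim that, wherever a side of an item is placed, it contains one of the ranges of levels listed for its length in Table I.

**Table I: Ranges of levels covered by the sides of the items**

| Axis | Length | Ranges | $g$ |
|---|---|---|---|
| $x,y$ | 6 | 1, 3–4, 4–5, 7 | 5.75 |
| $x,y$ | 7 | 1–2, 3–4, 4–5, 6–7 | 6.5 |
| $x,y$ | 9 | 1–3, 3–5, 5–7 | 8.75 |
| $x,y$ | 16 | 1–5, 3–7 | 14.25 |
| $x,y$ | 17 | 1–6, 2–7 | 16.5 |
| $z$ | 2 | 1, 3 | 5/3 |
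| $z$ | 3 | 1–2, 2–3 | 5/2 |
| $z$ | 5 | 1–3 | 10/3 |

For a given row, let the $i$th range extend from coordinate $\alpha_i$ to coordinate $\beta_i$, for $i=1,\dots,c$. Let $L$ be the side of the bin, and put $\alpha_0=0$ and $\beta_{c+1}=L$. The last column gives

$$g=\max_{0\le i\le c}(\beta_{i+1}-\alpha_i)$$

for $\lambda=1$. In the enlarged bin this maximum is $\lambda g$. In every row the length $\ell$ exceeds $1.02\,g$.

Take an interval $(a,a+\ell)\subseteq[0,L]$. Since $a\le L-\ell<\alpha_c$, there is a first $i\ge1$ with $a<\alpha_i$. Then $a+\ell\ge\alpha_{i-1}+\ell>\beta_i$, so the interval contains the $i$th range. This proves the claim.

Every placed item therefore contains a box whose three projections contain exactly the levels of three listed ranges. It suffices to evaluate the scale on these boxes.

**2. The scale.** Take four traps, with the following low and high levels.

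| Trap | $x$ | $y$ | $z$ |
|---|---|---|---|
| $\tau_1$ | 1, 4 | 4, 6 | 2, 3 |
| $\tau_2$ | 4, 6 | 1, 4 | 2, 3 |
| $\tau_3$ | 4, 7 | 2, 4 | 1, 2 |
| $\tau_4$ | 2, 4 | 4, 7 | 1, 2 |

Let $\mu$ be the sum of the following point scales, where $(i,j)$ stands for $x$-level $i$ and $y$-level $j$.

- *At $z$-level 1:* twice each of $(1,4),(4,1)$, and once each of $(1,6),(6,1),(6,7),(7,6),(4,4)$.
- *At $z$-level 2:* three times each of $(1,j),(7,j),(j,1),(j,7)$ for $j=3,4,5$; three times each of $(1,1),(7,7)$; and once $(4,4)$.
- *At $z$-level 3:* twice each of $(7,4),(4,7)$, and once each of $(7,2),(2,7),(2,1),(1,2),(4,4)$.

The order of $\mu$ is $9+43+9=61$. By Propositions 3 and 4,

$$r=2(\tau_1+\tau_2+\tau_3+\tau_4)+\mu \tag{6}$$

is a linear scale of order $16+61=77$.

**3. Evaluation.** The values (5) do not change if the positions of a pattern are permuted, or if 0 and 1 are interchanged throughout. Hence $r$ is invariant under the two maps of levels

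$$(i,j,l)\mapsto(j,i,l)\qquad\text{and}\qquad(i,j,l)\mapsto(8-i,\,8-j,\,4-l).$$

Indeed, both preserve $\mu$. The first interchanges $\tau_1$ with $\tau_2$ and $\tau_3$ with $\tau_4$. The second interchanges $\tau_1$ with $\tau_3$ and $\tau_2$ with $\tau_4$. The lists of Table I are invariant as well.

We may thus assume that a log has its long side along $x$ and that its range on the $z$ axis includes level 1. The nine cases for the pole reduce to four. Table II lists all the remaining cases.

**Table II: Values of the scale (6)**

| Item | $x$ | $y$ | $z$ | $\tau_1,\tau_2,\tau_3,\tau_4$ | $\mu$ | $r$ |
|---|---|---|---|---|---|---|
| thick log | 1–5 | 1–2 | 1–2 | 0, 0, 0, 0 | 14 | 14 |
| | 1–5 | 3–4 or 4–5 | 1–2 | 0, 0, 1, 1 | 10 | 14 |
| | 1–5 | 6–7 | 1–2 | 1, 0, 0, 1 | 10 | 14 |
| | 3–7 | 1–2 | 1–2 | 0, 0, 1, 0 | 12 | 14 |
| | 3–7 | 3–4 or 4–5 | 1–2 | 0, 1, 1, 1 | 8 | 14 |
| | 3–7 | 6–7 | 1–2 | 0, 0, 0, 0 | 14 | 14 |
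| thin log | 1–6 or 2–7 | 1 | 1 | 0, 0, 0, 0 | 3 | 3 |
| | 1–6 or 2–7 | 7 | 1 | 0, 0, 0, 1 | 1 | 3 |
| | 1–6 | 3–4 or 4–5 | 1 | 0, 0, 0, 0 | 3 | 3 |
| | 2–7 | 3–4 or 4–5 | 1 | 0, 0, 1, 0 | 1 | 3 |
| pole | 1–3 | 1–3 | 1–3 | 0, 0, 0, 0 | 11 | 11 |
| | 1–3 | 3–5 | 1–3 | 0, 0, 0, 0 | 11 | 11 |
| | 1–3 | 5–7 | 1–3 | 1, 0, 0, 1 | 8 | 12 |
| | 3–5 | 3–5 | 1–3 | 1, 1, 1, 1 | 3 | 11 |

For example, the box in the third row has pattern $(*,1,0)$ for $\tau_1$ and pattern $(*,1,*)$ for $\tau_4$, and it has no pattern for the other two traps. It contains $(1,6)$ at $z$-level 1 and $(3,7),(4,7),(5,7)$ at $z$-level 2. So $r=2\cdot2+1+9=14$.

In every row, $r$ is at least the stated weight. □

### 5.2 An exponential gap

**Theorem 3** *Let $d\ge3$ and $k=\lfloor d/3\rfloor$. There is a set of $9^k$ items that fits into one $d$-dimensional bin and has the following property. For every $q\ge1$, any robot solution for $q$ copies of the set uses at least*

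$$q\left(\frac{79}{77}\right)^{k}$$

*bins, even if all the sides of its bins are multiplied by $1.02$. In particular,*

$$\left(\frac{79}{77}\right)^{\lfloor d/3\rfloor}\le\rho_d\le T_\infty^{d-1}.$$

**Proof** Assume first that $d=3k$. Let the bin be the product of $k$ bins of size $23\times23\times5$. Take one item for each $k$-tuple of the nine items, namely the product of the members of the tuple. The product of $k$ copies of the packing of Section 5.1 places all these items in one bin, since two different tuples are disjoint in a factor in which they differ.

By Propositions 3 and 5, the enlarged product bin carries a linear scale of order $77^k$. The weight of an item is the product of the weights of its factors, so the $9^k$ items have total weight $79^k$. Theorem 2 gives the claimed number of bins.

If $d>3k$, give the bin and all the items length 1 in the remaining coordinates. In each of them, multiply by the point scale at the midpoint of the enlarged side. This changes neither the order nor the weights.

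The unrestricted optimum for $q$ copies is at most $q$, and it tends to infinity with $q$ because the total volume does. This gives the lower bound on $\rho_d$. The upper bound is Property 2. □

The loss is exponential for the filling of a single bin as well.

**Corollary 2** *For $d\ge3$ and $k=\lfloor d/3\rfloor$, there is a set of items of equal volume that fits into one bin, while a robot packing of that bin contains at most a fraction $(k+1)^2(77/79)^k$ of them.*

**Proof** Classify the items of Theorem 3 by the number of poles and the number of thick logs among their factors. There are at most $(k+1)^2$ classes, and the items of a class have equal volume and equal weight. Some class has total weight at least $79^k/(k+1)^2$, whereas a robot packing holds weight at most $77^k$. □

**Corollary 3** *The lower bounds of Theorems 1 and 3 also hold, for bins of suitable proportions, if orthogonal rotations of the items are allowed.*

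**Proof** Stretching an axis preserves packings and the relation $\lhd$. Stretch the axes successively so that the $l$th side of every item exceeds the first $l-1$ sides of the enlarged bin, for each $l$. The last side of an item then fits only along the last axis, the preceding side only along the preceding axis, and so on. No item can change its orientation. □

## 6 Conclusions

The restriction to corner points has a cost that persists as instances grow. In three dimensions it can add a quarter to the number of bins, or leave empty almost a fifth of a bin that could be filled completely. In $d$ dimensions its asymptotic worst-case ratio is $2^{\Theta(d)}$. The lower bounds need no complexity assumption, and they apply to every method, exact or heuristic, whose output is a robot packing.

We have not determined the exact constants. Our results place $\rho_3$ between $\frac54$ and $T_\infty^2<2.86$, and the exponential growth rate of $\rho_d$ between $1.008$ and $1.692$. Linear scales richer than sums of points and traps may raise the latter lower bound.
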